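# A Short Proof of the Characterization of Serial Dictatorships in Categorized Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n\ge2$ agents each receive one item from each of $p\ge2$ categories of $n$ items, and may rank the bundles in any strict order. Mackin and Xia proved that the strategy-proof, non-bossy and category-wise neutral mechanisms are exactly the serial dictatorships. We give a self-contained proof consisting of one monotonicity lemma and one comparison of four profiles. It does not use Pareto optimality. We also verify that all three axioms are needed when $n\ge3$. When $n=2$, non-bossiness holds automatically and the other two are needed.

## 1. Introduction

Suppose a department has two offices and two parking spaces for two new colleagues, who agree on which office and which space are better. It seems fair to give the better office to one of them and the better space to the other. A serial dictatorship never makes this compromise, because whoever chooses first takes both.

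The main theorem of Mackin and Xia [2015, Theorem 1] says that, for unrestricted strict preferences over bundles, three axioms leave no mechanisms other than serial dictatorships. Their proof uses four lemmas: monotonicity, a lemma on raising one bundle in a ranking, Pareto optimality, and a six-step lemma on bundles desired by two agents, which invokes Pareto optimality three times. An induction then determines the outcome at one special profile, and this outcome determines all others.

**Our Contributions.** We prove the theorem with only the first of these lemmas, which we reprove. The other three lemmas and the induction are replaced by a direct argument against the compromise above. It rests on two observations.

- When all agents report the same ranking, the outcome already shows which of any two agents has priority: the one with the better bundle. Neutrality carries this priority over to any other division of their items. Four profiles then yield a contradiction, without any appeal to efficiency.
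- It is enough to consider the division into the coordinatewise minimum and maximum of the two bundles. This shows that the allocated bundles form a chain, which identifies all of them at once.

Mackin and Xia also state that the axioms are minimal. For $n=2$ this needs a qualification, since every two-agent mechanism is non-bossy. Theorem 1 gives the exact statement. An independent appendix shortens the proof of their other theorem, on worst-case ranks under sequential mechanisms.

**Related Work and Discussions.** The plan of solving one profile of identical rankings and then applying neutrality and monotonicity is due to Svensson [1999], who treated one category. Mackin and Xia follow it, and so do we. Our common ranking is a variant of theirs, and our last step is the same as theirs. Redividing two agents' items is the idea of their Lemma 4, from which our Claim 1 would follow. What is new is the short proof of that claim and its use in place of the induction.

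Comparing profiles that differ in their top two positions is familiar from two-voter proofs of the Gibbard–Satterthwaite theorem [Sen 2001]. Priorities among agents with identical reports are studied, for one category, by Feng and Coreno [2026].

Monte and Tumennasan [2015] show that strategy-proof, non-bossy and Pareto optimal rules for multiple markets are sequential dictatorships. This offers another route to the theorem, but it requires both their characterization and a proof of Pareto optimality. Root and Ahn [2020] and Babaioff and Manaker Morag [2024] give related characterizations in other models of multiple assignment. We use none of these results.

## 2. Basic Categorized Domains

**Definition 1.** A *basic categorized domain* has agents $1,\dots,n$ and $p$ categories, each with items $1,\dots,n$. The set of *bundles* is $\mathfrak D=\{1,\dots,n\}^p$. An *allocation* $A$ gives each agent $j$ a bundle $A(j)$ so that every item of every category is used exactly once. A *profile* $P=(R_1,\dots,R_n)$ lists a strict ranking of $\mathfrak D$ for each agent. A *mechanism* $f$ maps every profile to an allocation.

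A *relabeling* $M$ permutes the items within each category. It acts on bundles, and hence on allocations, rankings and profiles. In particular, $M(x)\succ_{M(R)}M(y)$ if and only if $x\succ_R y$. For any two allocations $A$ and $B$ there is exactly one relabeling with $M(A)=B$: in each category it sends agent $j$'s item in $A$ to her item in $B$.

The three axioms are as follows.

- *Strategy-proofness:* no agent can obtain a bundle she strictly prefers by changing only her own report.
- *Non-bossiness:* if one agent changes her report and keeps her bundle, then the whole allocation is unchanged.
- *Category-wise neutrality:* $f(M(P))=M(f(P))$ for every $P$ and every relabeling $M$ of a single category. By composition, the same then holds for all relabelings.

In a *serial dictatorship*, the agents are called in a fixed order. Each receives her best *available* bundle, that is, her best bundle containing no item given to an earlier agent.

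We write $x\le y$ if $x_i\le y_i$ in every category $i$. We write $[x]$ for a fixed ranking with $x$ first, and $[x,y]$ for a fixed ranking with $x$ first and $y$ second.

## 3. The Axiomatic Characterization

**Theorem 1.** *Let $p\ge2$ and $n\ge2$. The strategy-proof, non-bossy and category-wise neutral mechanisms on a basic categorized domain are exactly the serial dictatorships. If $n\ge3$, none of the three axioms can be omitted. If $n=2$, every mechanism is non-bossy, and neither of the other two axioms can be omitted.*

**Proof.** A serial dictatorship is strategy-proof because an agent's report does not affect which bundles are available to her. It is non-bossy because her report affects others only through the bundle she takes. It is category-wise neutral because relabeling the profile relabels each successive choice.

Conversely, let $f$ satisfy the three axioms. We begin with the usual monotonicity lemma, combined with a relabeling.

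**Lemma 1.** *Let $f(P)=A$, let $M$ be a relabeling, and let $B=M(A)$. Suppose that a profile $P'$ satisfies, for every agent $j$ and bundle $x$,*
$$M(x)\succ_{R'_j}B(j)\quad\Longrightarrow\quad x\succ_{R_j}A(j).\tag{1}$$
*Then $f(P')=B$.*

**Proof.** By neutrality, $f(M(P))=B$. Replace the reports $M(R_j)$ by $R'_j$, one agent at a time. Suppose that the outcome is $B$ before agent $j$'s replacement and that she receives $y\ne B(j)$ after it. Strategy-proofness for the true ranking $R'_j$ gives $y\succ_{R'_j}B(j)$. By (1), $y\succ_{M(R_j)}B(j)$, which contradicts strategy-proofness for the true ranking $M(R_j)$. So she keeps $B(j)$, and by non-bossiness the outcome remains $B$. ∎

Let $R^*$, also written $\succ^*$, rank bundles by their smallest entry and then by the sum of their entries. Smaller values are preferred, and remaining ties are broken arbitrarily. Then:

- (i) if $x\le y$ and $x\ne y$, then $x\succ^*y$;
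- (ii) if some entry of $x$ is less than $j$, then $x\succ^*(j,\dots,j)$.

Let $P^*=(R^*,\dots,R^*)$ and $A=f(P^*)$. Number the agents so that
$$A(1)\succ^*A(2)\succ^*\cdots\succ^*A(n).$$

**Claim 1.** *If $j<k$, then $A(j)\le A(k)$.*

**Proof.** Put $a=A(j)$ and $b=A(k)$, and let $c$ and $d$ be their coordinatewise minimum and maximum. Then $c$ and $d$ are disjoint and together contain the same items as $a$ and $b$. Suppose that $a\not\le b$. Then $c\ne a$, so by (i)
$$c\succ^*a\succ^*b .$$

Let every agent $l\ne j,k$ report $[A(l)]$. The table shows the bundles that $j$ and $k$ receive at three profiles, and marks a fourth profile by $\star$.

| | $k$ reports $[c,b]$ | $k$ reports $[c,d]$ |
|---|:---:|:---:|
| $j$ reports $[c,a]$ | $(a,b)$ | |
| $j$ reports $[d]$ | $(d,c)$ | |
| $j$ reports $[c,d]$ | $\star$ | $(c,d)$ |

Each of the three entries follows from Lemma 1 with $P=P^*$. Take $B$ to give the displayed bundles to $j$ and $k$ and $A(l)$ to every other agent $l$, and take $M$ with $M(A)=B$. Condition (1) is vacuous for an agent who has her first choice in $B$, so only the following checks remain.

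- For $(a,b)$, $M$ is the identity. Each of $j,k$ ranks only $c$ above her bundle, and we have $c\succ^*a$ and $c\succ^*b$.
- For $(d,c)$, every agent has her first choice.
- For $(c,d)$, agent $k$ ranks only $c=M(a)$ above her bundle, and we have $a\succ^*b$.

Now consider $\star$. Agent $j$ does not receive $c$ there, since otherwise she would gain in the first row by reporting $[c,d]$. She receives nothing worse than $d$, since she can obtain $d$ by reporting $[d]$. Hence she receives $d$, as in the second row, and by non-bossiness agent $k$ receives $c$. But then, at the bottom right profile, agent $k$ improves from $d$ to $c$ by reporting $[c,b]$. This contradicts strategy-proofness. ∎

By Claim 1, in every category the $n$ distinct items of agents $1,\dots,n$ are in increasing order. Therefore $A(j)=(j,\dots,j)$ for all $j$.

Let $P'$ be any profile, let $B$ be its outcome under the serial dictatorship with order $1,\dots,n$, and take $M$ with $M(A)=B$. If $M(x)\succ_{R'_j}B(j)$, then $M(x)$ is unavailable at $j$'s turn, so it shares an item with $B(l)$ for some $l<j$. Thus $x$ shares an item with $A(l)=(l,\dots,l)$, and (ii) gives $x\succ^*A(j)$. By Lemma 1, $f(P')=B$. So $f$ is this serial dictatorship.

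It remains to show that the axioms are needed. Each mechanism below violates exactly one axiom, and hence is not a serial dictatorship. The first two are standard examples (see Babaioff and Manaker Morag [2024]), and the third is Mackin and Xia's.

**Strategy-proofness is needed.** Call the agents in a fixed order and give each her worst available bundle. This is non-bossy and category-wise neutral for the same reasons as a serial dictatorship. The first agent gains by reversing her ranking.

**Category-wise neutrality is needed.** A constant mechanism is strategy-proof and non-bossy. It is not category-wise neutral, because exchanging two items of a category changes every allocation.

**Non-bossiness is needed exactly when $n\ge3$.** If $n=2$, one agent's bundle determines the other's, so every mechanism is non-bossy. If $n\ge3$, let agent 1 choose first. The others follow in the order $2,\dots,n$ if her top two bundles agree in the first category, and in the reverse order otherwise. No agent influences the set from which she chooses, so the mechanism is strategy-proof. The test is invariant under relabelings, so the mechanism is category-wise neutral.

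Now let agent 1 rank $(1,\dots,1)$ first and let all others report $R^*$. Since $p\ge2$, she can bring about either order through her second choice. She thereby gives $(2,\dots,2)$ to agent 2 or to agent $n$ while keeping her own bundle, which violates non-bossiness. ∎

**Remarks.** The assumption $p\ge2$ is used only in the last example. For $p=1$, Claim 1 is immediate, and the argument reduces to Svensson's for $n$ agents and $n$ items. The compromise in the introduction is the case $a=(1,2)$, $b=(2,1)$, $c=(1,1)$, $d=(2,2)$ of the table.

## 4. Summary and Future Work

Passing from one category to several takes only one additional fact: at the profile $P^*$, the allocated bundles form a chain. Four profiles suffice to prove it. The rankings $[c,d]$ used there are not separable across categories, so the argument relies on the richness of the preference domain. It would be interesting to know which smaller domains admit an equally short proof.

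## Appendix: Worst-Case Ranks for Myopic Agents

We give a compact proof of Theorem 2 of Mackin and Xia [2015]. The construction is essentially theirs. We verify it one agent at a time, and we choose the bundle $u$ below using whichever category is interrupted.

A *categorial sequential allocation mechanism* (CSAM) fixes an order of all (agent, category) pairs. In the round of $(j,i)$, agent $j$ takes a remaining item of category $i$. A bundle is *available* to her if it contains all items she has taken and none taken by others. An *optimistic* agent takes the item in her best available bundle. A *pessimistic* agent takes the item whose worst available bundle she ranks highest.

Let $k_{j,l}$ be the number of items from which $j$ chooses at her $l$-th turn. Let $K_j$ be the least $K\ge1$ such that, for all $l>K$, nobody chooses from the category of her $l$-th turn strictly between her turns $K$ and $l$. Rank 1 is the best rank.

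**Theorem 2.** *Let $n\ge2$. For every CSAM on a basic categorized domain, and every designation of the agents as optimistic or pessimistic, there is a profile at which:*

1. *each optimistic agent $j$ receives her bundle of rank $n^p+1-\prod_{l=K_j}^p k_{j,l}$;*
2. *each pessimistic agent $j$ receives her bundle of rank $n^p-\sum_{l=1}^p(k_{j,l}-1)$;*
3. *some allocation gives $n-1$ agents their first choices and the remaining agent her first or second choice.*

**Proof.** Consider the run in which each agent $j$ always takes item $j$, ending with $e_j=(j,\dots,j)$. Let $(j_1,i_1)$ be the first round. Let $q_j$ be the agent who precedes $j$ in category $i_1$, with $q_{j_1}$ the last agent in that category. Obtain $v_j$ from $e_j$ by changing its item in category $i_1$ to $q_j$. The bundles $v_j$ form an allocation.

It suffices to find, separately for each $j$, a ranking under which she follows this run, $e_j$ has the stated rank, and $v_j$ is first (or second, if $j=j_1$). Fix $j$ and number the categories in the order of her turns, with $i_1$ still denoting the category of the first round. Let $S_l$ be the set of $k_{j,l}$ items from which she chooses at turn $l$ of the run. If $j\ne j_1$, then $q_j\notin S_{i_1}$. If $j=j_1$, then $i_1=1$.

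**Optimistic agents.** Write $K=K_j$. The bundles available at turn $K$ form the set
$$X=\{j\}^{K-1}\times S_K\times\cdots\times S_p.$$
Rank $X$ at the bottom, headed by $e_j$. Then $e_j$ has the stated rank, and she takes item $j$ from turn $K$ on.

If $K=1$ and $j\ne j_1$, rank $v_j\notin X$ first. If $K=1$ and $j=j_1$, then $X=\mathfrak D$, and we rank $v_j$ second.

If $K>1$, then by minimality of $K$ some item $s$ of a category $h\ge K$ is taken between her turns $K-1$ and $h$. Obtain $u$ from $e_j$ by changing its $h$-th entry to $s$. Neither $u$ nor $v_j$ lies in $X$, and at every turn $l<K$ the bundle $u$ is available and has $l$-th entry $j$. For $j=j_1$, start the ranking with $u,v_j$. For $j\ne j_1$, start it with $v_j,u$, listed once if they coincide. In the latter case $v_j$ is unavailable at turn $i_1$, and all its other entries are $j$. So in both cases she takes item $j$ at every turn before $K$.

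**Pessimistic agents.** If $p=1$, the two behaviors and the two rank formulas coincide, so let $p\ge2$. Let $Y_l$ consist of the $k_{j,l}-1$ bundles obtained from $e_j$ by changing its $l$-th entry to another item of $S_l$. If $j=j_1$, replace $v_j$ in $Y_1$ by $(q_j,\dots,q_j)$, which has the same first entry and is also available in the first round. Now $v_j$ lies in no $Y_l$. Rank $v_j$ first, and end the ranking with
$$e_j\succ Y_p\succ\cdots\succ Y_1.$$
Then $e_j$ has the stated rank. At turn $l$, every item of $S_l$ other than $j$ belongs to an available bundle in $Y_l$. No available bundle with $l$-th entry $j$ lies in $Y_1\cup\dots\cup Y_l$. Hence she takes item $j$. ∎
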